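# Provably Fast Smallest-Enclosing-Ball Pivoting on Noisy Points in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplex-like algorithm of Fischer, Gärtner and Kutz computes the exact smallest enclosing ball of $n$ points in $\mathbb R^d$. It needs few iterations in practice, but only its finiteness has been proved. We bound the number of iterations in exact arithmetic, for the implemented rule of dropping the most negative coefficient.

Let arbitrary points of norm at most 1 be perturbed by Gaussian noise of deviation $\sigma\le d^{-1/2}$ per coordinate. We show that, with high probability, every enclosing ball within a factor $1+\epsilon$ of optimal has only $\tilde O(1/\sigma+\epsilon/\sigma^2)$ points on its boundary. For $\sigma\ge\mathrm{polylog}(nd)/d$, the algorithm then takes polynomially many iterations from every such ball with $\epsilon\le\sigma^2d/\mathrm{polylog}(nd)$.

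No approximate start is needed in two cases. On affinely independent points of bounded aspect ratio, the iteration count is polynomial in $n$ alone. On Gaussian points and on uniform points in a cube, with $\sqrt d\le n\le d^{O(1)}$, it is $d^{1/2+o(1)}$ with high probability.

## 1 Introduction

Computing the smallest enclosing ball (SEB) of a point set is a classical task of computational geometry. Its high-dimensional instances arise in support vector clustering and other kernel methods [1, 2]. If an approximation suffices, the task is well understood: $O(1/\epsilon)$ passes over the points yield a ball within a factor $1+\epsilon$ of optimal [3, 4].

Fischer, Gärtner and Kutz [5] showed experimentally that the exact ball can be found just as quickly. Their algorithm shrinks an enclosing ball while pivoting on the points of its boundary. They prove termination under a Bland-type rule and leave the number of iterations open. Their implementation uses another rule, the analogue of Dantzig's, and we know of no bound for it.

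The theory of related methods does not explain these experiments. Wolfe's minimum-norm-point method is exponential in the worst case [6], even with its original rule [7]. The polynomial smoothed bounds for the simplex method [8] all concern the shadow vertex rule, see the discussion in [9]. Convergence bounds for Wolfe's method and its relatives [10–12] involve numerical parameters of the input. The usual condition measures are moderate for perturbed simplices, but exponentially bad for random polytopes with linearly many vertices [13].

In this paper, we prove iteration bounds for the algorithm of [5] with its implemented dropping rule. There are three.

- For affinely independent points, the number of iterations is polynomial in $n$ and the aspect ratio, from any start (Theorem 1). In particular, it is polynomial with high probability for $n\le d+1$ perturbed points.
- For any number of perturbed points, it is polynomial with high probability if the noise is at least $\mathrm{polylog}(nd)/d$ per coordinate and the first ball is roughly right (Theorem 3). When the noise vectors have constant length, a relative error of $1/\mathrm{polylog}(nd)$ in the first ball suffices. With a more accurate start, the count is $\tilde O(d)$.
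- For the Gaussian and cube distributions tested in [5], with $\sqrt d\le n\le d^{O(1)}$, the unchanged algorithm takes $d^{1/2+o(1)}$ iterations with high probability, from every input point (Theorem 4).

The second result rests on a geometric fact (Theorem 2). A sphere can pass through $d+1$ generic points. After a perturbation by vectors of constant length, however, no sufficiently tight *enclosing* sphere passes through more than $\tilde O(\sqrt d)$ of them. The algorithm therefore never meets the ill-conditioned subsets that the input contains. The support of the optimal ball of a random sample is studied in [14]. Here we need arbitrary unperturbed positions, and all nearly optimal balls at once.

Several tools are borrowed. Charging insertions to deletions is familiar from Wolfe's method [10]. Turning geometric convergence into the permanent elimination of an index follows Ye [15] and Kitahara and Mizuno [16]. Fujishige, Kitahara and Végh [12] do this for the Lawson–Hanson method in terms of circuit imbalances, which is the closest precedent for Theorem 1. Lemma 5 combines Maurey's sampling argument [17] with a perceptron argument used for covering numbers by Zhang [18].

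Our results do not settle the worst case. For $n>d+1$ they also leave open smaller noise, a start at an input point of an arbitrary perturbed set, and the almost spherical inputs of [5]. We work in exact arithmetic, without the floating-point thresholds of the implementation.

## 2 Sketch of the Analysis

This section fixes notation, recalls the algorithm and outlines the argument.

**Basics.** Let $S\subset\mathbb R^d$ consist of $n\ge2$ points. For a center $c$, let $r(c)=\max_{p\in S}\|p-c\|$, and let $B(c)$ be the ball of that radius around $c$. The SEB has center $c_*$ and radius $r_*$, and $c_*$ is a convex combination of points of $S$ on its boundary [5, Lemma 1]. The *gap* of $c$ and the *depth* of $p\in S$ are

$$\Delta(c)=r(c)^2-r_*^2,\qquad \zeta_p=r_*^2-\|p-c_*\|^2\ge0 .$$

We call $c$ *$\epsilon$-optimal* if $\Delta(c)\le\epsilon r_*^2$. The smallest positive depth is $\zeta$, with $\zeta=\infty$ if there is none. We write $\lambda^-=\max(-\lambda,0)$.

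For weights $\mu_p$ of sum 1, with $m=\sum\mu_pp$, and for any $x$, we have

$$\sum\mu_p\|p-x\|^2=\sum\mu_p\|p-m\|^2+\|m-x\|^2. \tag{1}$$

**Lemma 1.** *For every center $c$, the following hold.*

(i) $\|c-c_*\|^2\le\Delta(c)$.

(ii) *If $p\in S$ lies on $\partial B(c)$, then $\zeta_p\le2\langle p-c_*,c_*-c\rangle\le2r_*\sqrt{\Delta(c)}$.*

(iii) *If $c=\sum\lambda_pp$ is an affine combination of points of $S$ on $\partial B(c)$, then $\Delta(c)\le\sum\lambda_p^-\zeta_p$.*

*Proof.* For (i), apply (1) to the convex representation of $c_*$, with $x=c$. For (ii), expanding $r(c)^2=\|p-c\|^2$ gives
$$\zeta_p=2\langle p-c_*,c_*-c\rangle+\|c-c_*\|^2-\Delta(c),$$
and (i) applies. For (iii), identity (1) with $x=c_*$ reads $r_*^2-\sum\lambda_p\zeta_p=r(c)^2+\|c-c_*\|^2$. $\square$

**The algorithm.** The method of [5] maintains a center $c$ and an affinely independent *support set* $T\subseteq S\cap\partial B(c)$. Initially $T$ consists of one point farthest from $c$. In [5] the first center is an input point, but any center is admissible. The circumcenter $\mathrm{cc}(T)$ is the orthogonal projection of $c$ onto $\operatorname{aff}(T)$. As long as $c\notin\operatorname{conv}(T)$, the following iteration is performed.

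1. If $c\in\operatorname{aff}(T)$, write $c=\sum_{p\in T}\lambda_pp$ with $\sum\lambda_p=1$, and *drop* from $T$ a point $q$ with smallest $\lambda_q$.
2. *Walk* straight towards $\mathrm{cc}(T)$. If a point of $S$ is about to leave $B(c)$ through the sphere carrying $T$, stop and insert it into $T$.

Ties are broken arbitrarily. The radius never increases, and a dropped point cannot stop the walk that directly follows its removal [5, Lemmas 3–5].

**Rounds.** A state with $c\in\operatorname{aff}(T)$ is a *rest*. A *round* leads from one rest $(T,c)$ to the next rest $(T',c')$. It consists of one drop, of a point $q$, followed by any number of insertions. Hence $T\setminus\{q\}\subseteq T'$. The round is *proper* if $q\notin T'$, and its *height* is then $\operatorname{dist}(q,\operatorname{aff}(T'))$.

A single walk can be arbitrarily short. We shall see that a whole round still makes progress, in an amount governed by its height. The height vanishes when $T'$ spans $\mathbb R^d$, in which case the round resembles a simplex pivot. Our main task will thus be to show that support sets stay small.

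## 3 The Analysis in Detail

We begin with the progress made in one round.

**Lemma 2.** *A proper round of height $h$ that drops $q$ decreases the gap by at least $\lambda_q^2h^2$.*

*Proof.* Let the walks of the round have lengths $l_0,\dots,l_k$. Let $D_j$ be the distance from the center to the affine hull of the support set when walk $j$ begins. By Pythagoras, this walk decreases the squared radius by $D_j^2-(D_j-l_j)^2$. An insertion enlarges the affine hull, so $D_{j+1}\le D_j-l_j$.

Put $L_j=l_j+\dots+l_k$ and $L_{k+1}=0$. Backward induction gives $L_j\le D_j$. The total decrease is therefore

$$\sum_jl_j(2D_j-l_j)\ \ge\ \sum_jl_j(2L_j-l_j)\ =\ \sum_j(L_j^2-L_{j+1}^2)\ =\ L_0^2\ \ge\ \|c-c'\|^2 .$$

In the representation $c=\sum_{p\in T}\lambda_pp$, all points except $q$ lie in $\operatorname{aff}(T')$. So $c$ has distance $|\lambda_q|h$ from $\operatorname{aff}(T')$, and this flat contains $c'$. $\square$

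Next we compare this progress with the gap. We say that a run has *parameters* $(s,L,h)$ if the following hold:

- every support set has at most $s$ points;
- for every support set $T$, the Gram matrix of $(p-c_*)_{p\in T}$ has norm at most $L$;
- every proper round has height at least $h>0$.

One may always take $L=sr_*^2$. We put $\kappa=\max(1,4Ls/h^2)$.

**Lemma 3.** *Each proper round multiplies the gap by at most $1-1/\kappa$.*

*Proof.* Let $\Delta$ be the gap at the start of the round, and put $v=\sum\lambda_p^-(p-c_*)$. Lemma 1 gives
$$\Delta\le2\langle v,c_*-c\rangle\le2\|v\|\sqrt\Delta .$$
The choice of $q$ gives $\|v\|^2\le Ls\lambda_q^2$. So $\Delta\le4Ls\lambda_q^2$, and Lemma 2 applies. $\square$

**The degenerate case.** A round may be improper, meaning that $q$ returns. Then $T\subseteq T'$. The first walk of the round was stopped by a point other than $q$, so $|T'|\ge|T|+1$. A proper round has $|T'|\ge|T|-1$. Hence the improper rounds outnumber the proper ones by less than $s$, in every initial part of a run.

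Every iteration inserts a point or ends in a rest, and insertions outnumber drops by less than $s$. Thus a run with $M$ proper rounds has at most $4M+3s$ iterations. No anti-cycling rule is needed for this count.

**Termination.** Geometric convergence gives exact termination in two ways.

**Proposition 1.** *A run with parameters $(s,L,h)$ and initial gap $\Delta_0$ terminates. Its number of iterations is bounded by each of*

$$O\big(s+n\kappa\log(2+sr_*/h)\big)\qquad\text{and}\qquad O\big(s+\kappa\log(2+r_*^2\Delta_0/\zeta^2)\big).$$

*Proof.* Consider a proper round that starts with gap $\Delta$. Lemma 2 gives $0<|\lambda_q|\le\sqrt\Delta/h$. By Lemma 1(iii), some $p\in T$ has

$$\zeta_p\ \ge\ \frac{\Delta}{s|\lambda_q|}\ \ge\ \frac{h\sqrt\Delta}{s}\ >\ 0 .$$

Once the gap is below $\Delta h^2/(2sr_*)^2$, Lemma 1(ii) keeps $p$ off the boundary forever. By Lemma 3, this takes $O(\kappa\log(2+sr_*/h))$ proper rounds. It can happen for at most $n$ points, which proves the first bound.

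Also, $\zeta\le\zeta_p\le2r_*\sqrt\Delta$. So no proper round starts with a gap below $\zeta^2/(4r_*^2)$, and Lemma 3 gives the second bound. $\square$

Taking $s=n$ and $L=nr_*^2$ yields a worst-case result.

**Theorem 1.** *Suppose that every point of $S$ has distance at least $h>0$ from the affine hull of the others. Then, from any start, the algorithm takes*
$$O\big(n^3(r_*/h)^2\log(2+nr_*/h)\big)$$
*iterations.*

The bound does not depend on the bit length of the input or on how nearly cospherical the points are. It applies whenever $h^2$ is added to the diagonal of the Gram matrix, as in the quadratic soft-margin formulations of [2]. This amounts to giving each point a private coordinate of size $h$.

For random inputs we shall use the second bound of Proposition 1, together with the following estimate.

**Lemma 4.** *Let the points be independent. Suppose that the first coordinate of each has density at most $\phi$, given its other coordinates. Then $\Pr[\zeta\le t]\le2n\phi\sqrt t$.*

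*Proof.* If $\zeta_p>0$, then $S$ and $S\setminus\{p\}$ have the same SEB. Fix the other points and all but the first coordinate of $p$. The condition $0<\zeta_p\le t$ then confines that coordinate to a set of measure at most $2\sqrt t$. $\square$

## 4 Perturbed Point Sets

We now let $p_i=a_i+\sigma g_i$. The $a_i$ are arbitrary with $\|a_i\|\le1$, the $g_i$ are independent standard Gaussian vectors, and $0<\sigma\le d^{-1/2}$. Put

$$\rho=\sigma\sqrt d,\qquad \ell=\ln(nd).$$

Thus $\rho$ is the typical length of a perturbation. We assume $d\ge2$, and $C$ denotes sufficiently large absolute constants.

**Few points.** Let $n\le d+1$. The distance of $p_i$ from the affine hull of the others is at least the absolute value of a Gaussian of deviation $\sigma$. So with probability $1-O(1/(nd))$ we have $h\ge\sigma/(nd)^2$ and $r_*=O(1)$. Theorem 1 then gives $\mathrm{poly}(d,1/\sigma)$ iterations from any start.

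**Normalization.** For general $n$, we first translate the SEB of the $a_i$ to the origin. We then scale up until its radius or $\rho$ equals 1. This only increases $\sigma$, so it suffices to prove Theorems 2 and 3 in this situation.

We may also assume $\sigma\ge1/d$ and $\ell\le d/C$. Otherwise Theorem 3 is void, and the bound of Theorem 2 exceeds $d+1$. That bound is then trivial, because almost surely no $d+2$ of the points are cospherical.

Call $g$ *typical for* a vector $a$ if

$$\big|\|g\|^2-d\big|\le C\sqrt{d\ell}\qquad\text{and}\qquad|\langle a,g\rangle|\le C\|a\|\sqrt\ell .$$

This fails with probability at most $(nd)^{-2}$. As $\ell/d$ is sufficiently small, a typical $g$ satisfies, for every $\sigma>0$,

$$\|a+\sigma g\|^2\ge\tfrac12\big(\|a\|^2+\sigma^2d\big). \tag{2}$$

Some pair $i\neq j$ has $\|a_i-a_j\|^2+2\sigma^2d\ge1$. Applying (2) to $p_i-p_j$, we find that with probability $1-O(1/(nd))$,

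$$\|p_i\|\le3\ \text{ for all } i,\qquad \tfrac13\le r_*\le3. \tag{3}$$

**Describing a center by few points.** There are too many centers for a direct union bound. We replace each by one that is built from few input points and ranks all the points in almost the same way.

**Lemma 5.** *Assume (3). Let $0<\omega\le1$ and $t=\lceil1/\omega\rceil$, and let $c$ be $\epsilon$-optimal with $\epsilon\le1$. Then there is a point*

$$\hat c=\frac1t\sum_{j\le t}p_{i_j}+\frac\omega9\sum_{t<j\le m}\pm\,p_{i_j},\qquad m\le C\Big(\frac1\omega+\frac{\epsilon}{\omega^2}\Big),$$

*such that $r(\hat c)\le11$, and every $p_i$ on $\partial B(c)$ satisfies $\|p_i-\hat c\|\ge r(\hat c)-12\omega$.*

*Proof.* Draw $t$ points independently according to the convex representation of $c_*$. Their mean has expected squared distance at most $r_*^2/t\le9\omega$ from $c_*$. Start with an outcome $\hat c$ that attains this bound. Then $\|c-\hat c\|\le3\sqrt\epsilon+3\sqrt\omega$ by Lemma 1(i).

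While some $i$ has $|\langle p_i,c-\hat c\rangle|>\omega$, add $\pm(\omega/9)p_i$ to $\hat c$, with the sign of that product. Each step decreases $\|c-\hat c\|^2$ by at least $2\omega^2/9-\omega^2/9=\omega^2/9$. This bounds $m$, and it shows $r(\hat c)\le r(c)+6\le11$.

At the end, $\|p_i-\hat c\|^2-\|p_i-c\|^2$ is within $2\omega$ of a number independent of $i$. So the points on $\partial B(c)$ satisfy $\|p_i-\hat c\|^2\ge r(\hat c)^2-4\omega$. The claim follows from $r(\hat c)\ge1/3$. $\square$

**Crowding at the boundary.** A perturbed point is essentially as likely to lie outside a fixed sphere as just inside it.

**Lemma 6.** *Let $w=\sigma/(C\sqrt\ell)$ and $X=\|a+\sigma g\|$, for any fixed $a$. Then for every $R$,*

$$\Pr[R-w<X\le R]\ \le\ \Pr[X>R]+1/n .$$

*Proof.* Write $a+\sigma g=xu$ with $\|u\|=1$. For fixed $u$, the logarithm of the density of $x$ is, up to a constant,
$$f(x)=(d-1)\ln x-\frac{\|xu-a\|^2}{2\sigma^2}.$$
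At a point with typical $g$, inequality (2) gives

$$|f'(x)|=\frac{\big|\,d-1-\|g\|^2-\langle a,g\rangle/\sigma\,\big|}{x}=O\Big(\frac{\sqrt\ell}{\sigma}\Big).$$

At this and every larger radius, $f''=-(d-1)/x^2-1/\sigma^2\ge-3/\sigma^2$. So for $C$ large, moving a typical point outward by $w$ or $2w$ at most halves the density.

Apply both moves to the typical part of the shell $R-w<x\le R$. The two images are disjoint and lie outside radius $R$. Each has at least half the probability of that part. The atypical part has probability at most $1/n$. $\square$

**Theorem 2.** *With probability $1-O(1/(nd))$, the following holds for all $\epsilon\in[0,1]$. For every $\epsilon$-optimal center $c$, the number of points of $S$ on $\partial B(c)$ is at most*

$$s(\epsilon)=C\Big(\frac{\ell^{3/2}}{\sigma}+\frac{\epsilon\,\ell^2}{\sigma^2}\Big).$$

*Proof.* Put $\omega=w/24$. Fix a length $m$, the indices and signs of an expression $\hat c$ as in Lemma 5, and a multiple $R$ of $w/2$ in $[0,12]$. Condition on the points that occur in $\hat c$. For the remaining points, the distances $X_i=\|p_i-\hat c\|$ are independent.

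Let $Y$ count those $X_i$ that lie in $(R-w,R]$, and let $E$ be the event that none exceeds $R$. By Lemma 6,

$$\mathbb E\big[2^Y\mathbf 1_E\big]=\prod_i\big(1-\Pr[X_i>R]+\Pr[R-w<X_i\le R]\big)\le(1+1/n)^n\le e .$$

Hence $E$ and $Y\ge k$ occur together with probability at most $e\,2^{-k}$. There are $e^{O(m\ell)}$ choices of indices, signs and $R$. Take $k=Cm\ell$ and sum over all choices and all $m$. With probability $1-1/(nd)$, none of these events occurs.

Assume this and (3), and let $c$ be $\epsilon$-optimal. Take $\hat c$ from Lemma 5, and round $r(\hat c)$ up to a multiple $R$ of $w/2$. Then $E$ holds. Every point on $\partial B(c)$ occurs in $\hat c$ or is counted by $Y$. So there are at most $m+Cm\ell$ such points, where $m=O(\sqrt\ell/\sigma+\epsilon\ell/\sigma^2)$. $\square$

The case $\epsilon=0$ says that $\tilde O(1/\sigma)$ points determine the SEB exactly. This is tight up to logarithms for $1/d\le\sigma\le1/(4\sqrt d)$. To see it, take $n=d$ and let the $a_i$ be orthonormal. With high probability, the matrix of the $p_i$ has all singular values in $[1/4,7/4]$, and $\|p_i\|^2=1+\rho^2+O(\sigma\sqrt\ell)$. Comparing the optimal weights with uniform ones in (1) gives $\|c_*\|^2=O(\sigma\sqrt\ell)$. But a convex combination of $k$ of the points has squared norm at least $1/(16k)$. So $k=\Omega(1/(\sigma\sqrt\ell))$.

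**The number of iterations.** Since the radius never increases, Theorem 2 applies to every ball of a run.

**Theorem 3.** *Let $C\ell^{5/2}/d\le\sigma\le d^{-1/2}$. With probability $1-O(1/(nd))$, the following holds for all $\epsilon\le\rho^2/(C\ell^3)$. From every $\epsilon$-optimal center, the algorithm finds the exact SEB in*

$$O\big(\ell\,s(\epsilon)^2/\rho^2\big)$$

*iterations. This is $O(d^2/\rho^2)$ throughout the range, and $O(d\,\ell^4/\rho^4)$ for $\epsilon\le\sigma/\sqrt\ell$.*

*Proof.* By Theorem 2, all support sets have at most $s=s(\epsilon)$ points. The assumptions make $s\ell/d$ smaller than any prescribed constant, if $C$ is large.

Fix a set $I$ of at most $s$ indices and an index $q\notin I$, and condition on the points indexed by $I$. The distance of $p_q$ from their affine hull is the length of a shifted Gaussian vector in at least $d-s$ dimensions. A shift only makes short lengths less likely. So the distance is below $\rho/2$ with probability $e^{-\Omega(d)}$.

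There are at most $e^{O(s\ell)}$ pairs $(I,q)$. Taking the largest admissible $\epsilon$, a union bound shows that all proper rounds have height at least $\rho/2$, with the required probability. With $L=sr_*^2\le9s$ we get $\kappa=O(s^2/\rho^2)$.

Lemma 4 gives $\zeta\ge(nd)^{-O(1)}$ with the required probability. The second bound of Proposition 1 completes the proof. $\square$

An $\epsilon$-optimal center costs $O(1/\epsilon)$ passes over the points [3, 4], and each iteration of the algorithm makes such a pass anyway. For constant $\rho$, therefore, $O(\ell^3)$ preliminary passes secure a polynomial bound, and $O(\sqrt{d\ell})$ passes secure a bound of $O(d\ell^4)$.

## 5 Random Point Sets

Finally, we analyze the algorithm with its original start, on two of the three distributions tested in [5]. Let $\xi$ be a symmetric sub-Gaussian random variable with variance 1 and bounded density. Let all coordinates of all points be independent copies of $\xi/\sqrt d$. Up to similarity, this includes Gaussian points and uniform points in a cube.

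**Theorem 4.** *Fix $\xi$ and $A$, and let $\sqrt d\le n\le d^A$. With probability tending to 1 as $d\to\infty$, every run that starts at a point of $S$ takes $d^{1/2+o(1)}$ iterations.*

The difficulty is the initial phase, in which points are collected and none is dropped, much as in least angle regression [19]. We control it by following a centroid in a plane. From now on, constants may depend on $\xi$ and $A$. Put

$$n=d^\alpha,\qquad \Lambda=\sqrt{2\ln d/d},\qquad b^2=\operatorname{Var}(\xi^2)>0 .$$

**Properties of the sample.** The following hold with probability $1-o(1)$. By Bernstein's inequality,

$$\|p_i\|^2=1+O(\Lambda),\qquad\langle p_i,p_j\rangle=O(\Lambda)\quad(i\ne j). \tag{4}$$

A $d\times n$ sub-Gaussian matrix, scaled by $d^{-1/2}$, has restricted isometry constant at most $\delta$ for $k$ columns with probability $1-\varepsilon$, provided that $d\ge C\delta^{-2}(k\ln(en/k)+\ln(2/\varepsilon))$ [20, Theorem 9.2]. So the Gram matrix $G$ of any set of at most $d^{3/4}$ points satisfies

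$$\|G-I\|\le\delta:=d^{-1/10}. \tag{5}$$

It follows that, for any vector $x$ and any $t>0$ with $\|x\|^2/t^2=o(d^{3/4})$,

$$\#\{i:|\langle p_i,x\rangle|\ge t\}\le2\|x\|^2/t^2. \tag{6}$$

Call the starting point $p_0$. Map each other point to the planar vector

$$v_i=\frac1\Lambda\Big(\frac{\|p_i\|^2-1}{b},\ -\frac{\langle p_i,p_0\rangle}{\|p_0\|}\Big),$$

which has norm $O(1)$ by (4). For all choices of $p_0$, all unit vectors $e$ and all $0\le y\le\sqrt{\alpha-1/4}$, we have

$$N(e,y):=\#\{i:\langle v_i,e\rangle\ge y\}=d^{\alpha-y^2+o(1)}. \tag{7}$$

To prove (7), condition on $p_0$, whose norm is $1+o(1)$ and whose coordinates are all $O(\Lambda)$ with high probability. Then $Z=\sqrt{2\ln d}\,\langle v_i,e\rangle$ is a sum of $d$ independent centered terms of sub-exponential norm $O(\Lambda)$. It has variance 1, by the symmetry of $\xi$. Hence, for $x=O(\sqrt{\ln d})$,
$$\ln\mathbb E\,e^{xZ}=x^2/2+O(d|x|^3\Lambda^3)=x^2/2+o(1).$$
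The Gärtner–Ellis theorem [21, Theorem 2.3.6] gives $\Pr[\langle v_i,e\rangle\ge y]=d^{-y^2+o(1)}$.

In the stated range the expected counts are at least $d^{1/5}$. So Chernoff's bound gives (7) for all $p_0$ and all $(e,y)$ in any fixed finite net. The $v_i$ are bounded, so refining the net gives uniformity.

**The optimal ball.** Apply (1) to uniform weights on $\lceil\sqrt d\rceil$ points, and use (4) and (5). This gives $r_*^2\ge1-O(\Lambda)$. The optimal weights give $r_*^2\le1+O(\Lambda)-\|c_*\|^2$. Hence

$$r_*^2=1+O(\Lambda),\qquad\|c_*\|^2=O(\Lambda). \tag{8}$$

By (5), a convex combination of $k\le d^{3/4}$ points has squared norm at least $1/(2k)$. So the final support set has $\Omega(1/\Lambda)$ points. An iteration inserts at most one point, which proves the lower bound of Theorem 4.

**The collection phase.** For the upper bound, fix $0<\gamma<1/10$ and put $K=d^{1/2+\gamma}$. We will show that all support sets have at most $d^{1/2+2\gamma}$ points. In the next two lemmas we may therefore assume $\alpha>1/2+2\gamma$.

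**Lemma 7.** *Up to and including the first rest, $|T|\le K$.*

*Proof.* Every walk heads for a point of $\operatorname{aff}(T)$, and nothing is dropped. So
$$c=\tau p_0+z,\qquad z=\sum_{i\in T}\lambda_ip_i,\qquad\sum_{i\in T}\lambda_i=1-\tau,$$
where $\tau$ decreases continuously from 1. If $\tau$ reaches 0 or $p_0$ is inserted, we are at a rest. Until then, $p_0\notin T$.

Define $\theta$ by $r(c)^2-\|c\|^2=1+\Lambda\theta$. It is a continuous, piecewise affine function of $\tau$. Put $u=(b,2\tau\|p_0\|)$. The condition $\|p_i-c\|\le r(c)$ becomes

$$\langle v_i,u\rangle-\theta\le\frac2\Lambda\langle p_i,z\rangle\qquad(i\neq0), \tag{9}$$

with equality on $T$.

Consider a state with $k=|T|=d^\beta$ and $\sqrt d\le k\le K$. Let $G$ be the Gram matrix of $T$, and let $V$ have the rows $v_i$, $i\in T$. The equalities in (9) say that
$$\lambda=\tfrac\Lambda2G^{-1}(Vu-\theta\mathbf 1).$$
Summing the coordinates gives

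$$\theta=\frac{\mathbf 1^TG^{-1}Vu-2(1-\tau)/\Lambda}{\mathbf 1^TG^{-1}\mathbf 1}.$$

Let $m$ be the centroid of the $v_i$, $i\in T$. We have $\Lambda k\to\infty$. So (5) yields, with primes denoting derivatives in $\tau$ during a walk,

$$\theta=\langle m,u\rangle+o(1),\qquad\theta'=\langle m,u'\rangle+o(1),\qquad\|z\|^2=O(\Lambda^2k). \tag{10}$$

Put $y=\sqrt{\alpha-\beta}\ge\sqrt\gamma$, $e=u/\|u\|$ and $F=\theta/\|u\|$. Fix a small $\eta>0$. By (6) and (9), only $O(k/\eta^2)$ points have $\langle v_i,u\rangle\ge\theta+\eta$. Since $\eta$ is arbitrary, (7) gives
$$F\ge y-o(1).$$

On the other hand, by (7), only $o(k)$ of the $v_i$ exceed $y+\eta$ in any one direction. The $v_i$ are bounded, so
$$\|m\|\le y+o(1).$$

By (10), $\langle m,e\rangle=F+o(1)$. The two inequalities thus force $m=ye+o(1)$ and $F=y+o(1)$. Consequently,

$$F'=\frac{\langle m,u'\rangle-\langle m,e\rangle\langle e,u'\rangle}{\|u\|}+o(1)=o(1).$$

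Now $F$ is continuous and $\tau\in[0,1]$. So $F$, and with it $y$, changes by only $o(1)$ after $k$ has reached $\lceil\sqrt d\rceil$. Hence $\beta=1/2+o(1)$ in all the states considered. In particular, $k$ cannot reach $\lfloor K\rfloor$ before the first rest. $\square$

**The later rounds.** After the first rest, the center stays close to the origin, and this limits the boundary again.

**Lemma 8.** *From the first rest on, $|T|\le d^{1/2+2\gamma}$.*

*Proof.* At the first rest, write $c=\sum_{i\in T}\lambda_ip_i$. Lemma 7 and (5) give $\|\lambda\|_1\le\sqrt{2K}\,\|c\|$. So, by (1) and (4),

$$r(c)^2=\sum\lambda_i\|p_i\|^2-\|c\|^2\le1+O(\Lambda\sqrt K\,\|c\|)-\|c\|^2\le1+O(\Lambda^2K).$$

By (8) and $\Lambda K\ge1$, the gap is $O(\Lambda^2K)$, and it stays so. By Lemma 1(i) and (8), all later centers satisfy $\|c\|^2=O(\Lambda^2K)$.

Take such a center and a small fixed $\eta>0$. By (6), all but $O(K/\eta^2)$ points have $|\langle p_i,c\rangle|<b\Lambda\eta/2$. Call these points, apart from $p_0$, *ordinary*. Define $y_0$ by $r(c)^2-\|c\|^2=1+b\Lambda y_0$.

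For an ordinary point, the first coordinate of $v_i$ is less than $y_0+\eta$. If the point lies on $\partial B(c)$, this coordinate also exceeds $y_0-\eta$. With $e=(1,0)$, the first fact gives $N(e,y_0+\eta)=O(K/\eta^2)$. By (7),
$$y_0+\eta\ge\sqrt{\alpha-1/2-\gamma}-o(1).$$
The second fact and (7) now bound the number of boundary points by
$$O(K/\eta^2)+N(e,y_0-\eta)\le d^{1/2+\gamma+O(\eta)+o(1)}.$$
It remains to choose $\eta$ small in terms of $\gamma$. $\square$

*Proof of Theorem 4.* The lower bound was shown above. By Lemmas 7 and 8, or trivially if $\alpha\le1/2+2\gamma$, we may take $s=d^{1/2+2\gamma}$.

By (5), every proper round has height at least $1/2$. By (5) and (8), we may take
$$L=4+2s\|c_*\|^2=d^{2\gamma+o(1)}.$$
Hence $\kappa\le d^{1/2+4\gamma+o(1)}$.

The initial gap is $O(1)$, and Lemma 4 gives $\zeta\ge d^{-O(1)}$ with probability $1-o(1)$. Proposition 1 bounds the number of iterations by $d^{1/2+4\gamma+o(1)}$. Since $\gamma$ was arbitrary, the theorem follows. $\square$

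On these inputs the algorithm is thus optimal, up to a factor $d^{o(1)}$, among all methods that build the support set one point at a time.

## References

1. Ben-Hur, A., Horn, D., Siegelmann, H.T., Vapnik, V.: Support vector clustering. J. Mach. Learn. Res. **2** (2001) 125–137
2. Tsang, I.W., Kwok, J.T., Cheung, P.-M.: Core vector machines: fast SVM training on very large data sets. J. Mach. Learn. Res. **6** (2005) 363–392
3. Yıldırım, E.A.: Two algorithms for the minimum enclosing ball problem. SIAM J. Optim. **19** (2008) 1368–1391
4. Clarkson, K.L.: Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. ACM Trans. Algorithms **6** (2010), article 63
5. Fischer, K., Gärtner, B., Kutz, M.: Fast smallest-enclosing-ball computation in high dimensions. In: Proc. 11th European Symposium on Algorithms (2003) 630–641
6. De Loera, J.A., Haddock, J., Rademacher, L.: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM J. Comput. **49** (2020) 138–169
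7. Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)
8. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51** (2004) 385–463
9. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613 (2025)
10. Chakrabarty, D., Jain, P., Kothari, P.: Provable submodular minimization using Wolfe's algorithm. In: Advances in Neural Information Processing Systems 27 (2014)
11. Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank-Wolfe optimization variants. In: Advances in Neural Information Processing Systems 28 (2015)
12. Fujishige, S., Kitahara, T., Végh, L.A.: An update-and-stabilize framework for the minimum-norm-point problem. In: Proc. IPCO (2023)
13. Rademacher, L., Shu, C.: The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685 (2020)
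14. Henze, N., Klatt, M.: Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples. arXiv:2611.09726 (2026)
15. Ye, Y.: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. **36** (2011) 593–603
16. Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Math. Program. **137** (2013) 579–586
17. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)
18. Zhang, T.: Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. **2** (2002) 527–550
19. Efron, B., Hastie, T., Johnstone, I., Tibshirani, R.: Least angle regression. Ann. Statist. **32** (2004) 407–499
20. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013)
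21. Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications. Second edn. Springer (1998)
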